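# A Kahn–Kalai Theorem for Sequences and Permutations, and the Value of Budgeted Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy and Warmuth showed that, for diagonal losses, the minimax loss against a budgeted adversary is the expected time a random sequence needs to exhaust the budget. We show that for every monotonic budget this time is determined, up to a factor $O(\log^2\ell)$, by a first-moment count of subsequences. Here $\ell$ is the length of the longest minimal sequence that exceeds the budget. This is one case of a Kahn–Kalai theorem for random structures carrying $d$ linear orders, in which the factor is $O(\log^{d+1}\ell)$. The case $d=2$ covers every family of permutation patterns. There we also show that a factor $\Omega(\log^2\ell)$ can occur, so the single logarithm of the Park–Pham theorem does not survive the passage to ordered structures. As a further application, we locate the threshold of every temporal subgraph up to a squared logarithm.

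## 1 Introduction

How much must a player lose to an adversary whose only restriction is a budget? Abernethy and Warmuth [1] gave an exact answer for diagonal loss matrices: let the adversary play at random, and measure how long the budget lasts. This answer can be simulated, but it is hard to evaluate, and they remark in two of their applications that they cannot bound it. The budget may depend on the order of the moves in any monotonic way. Evaluating all of these games therefore means locating the threshold of every property of sequences that is preserved by inserting letters.

For properties of *sets* there is a general solution. If a property forces the presence of one of a list of witnesses, and the expected number of witnesses is small, then the property is unlikely. Kahn and Kalai [7] conjectured that the best bound of this kind is always correct up to a logarithm. Following [2, 5], Park and Pham [12] proved the conjecture.

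For properties of *sequences*, the natural witnesses are subsequences, and the Park–Pham theorem does not provide them. One can apply it to the set of (letter, time) pairs, but its witnesses then mention specific times. A subsequence may occur at any times, so forgetting the times can increase the expected count enormously. Giving each of $\ell$ letters an equal time slot does not help either, since it can lose a factor of nearly $\ell$.

In this paper we prove the ordered analogue. For random structures with $d$ linear orders, the threshold $t_c$ of any monotone property and its first-moment threshold $t_E$ satisfy
$$t_E\le t_c\le K_d\,t_E\log^{d+1}(2+\ell).$$
The proof decides how much room each letter should get. It starts with equal slots and finds a small set of letters for which these are insufficient. It then stretches time around those letters and repeats. Stretching moves the other letters without changing their slot lengths, so the earlier work remains valid. We give three applications.

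**Budgeted Adversary Games.** The value of every diagonal game in [1] is given, up to a squared logarithm, by a covering problem in which no strategies appear. As a consequence, limited reordering of the adversary's moves, even with hindsight, changes the value by at most a polylogarithmic factor.

**Random Temporal Graphs.** We obtain an explicit formula, correct up to a squared logarithm, for the threshold at which any edge-ordered graph appears. The graph may grow with the number of vertices.

**Random Permutations.** Whenever a random permutation is likely to avoid a family of patterns, a union bound proves this at a length smaller by a cubed logarithm. A squared logarithm is sometimes necessary.

For both sequences and permutations, our upper and lower bounds differ by one logarithm. We do not close this gap.

We use two existing tools. Extracting a core with a spread link comes from work on sunflowers [2] and spread approximation [8]. The resampling argument in Lemma 4.3 is that of Mossel, Niles-Weed, Sun and Zadik [9]. Hierarchies of subgraphs have been used for the second Kahn–Kalai conjecture [4, 11], and as we understand it, the proof in [11] embeds a nested family of spread measures at the cost of one logarithm. We therefore claim no priority for Lemma 4.3, although we prove it in full. The new parts are the ordered theorem, the stretching construction, and the lower bound for permutations.

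## 2 Preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$. The letter $K$ denotes an absolute constant and $K_d$ a constant depending only on $d$; both may change between statements. If the elements of a finite set $X$ have positive weights $p_x$, we put $p(S)=\prod_{x\in S}p_x$. A random set $U\subseteq X$ is *$p$-spread* if $\Pr[S\subseteq U]\le p(S)$ for all $S\subseteq X$.

### 2.1 The Setting: Patterns and Their Thresholds

Fix $d\ge1$ and an alphabet $[n]$ with rates $\lambda_1,\dots,\lambda_n>0$, and let $\Lambda=\sum_i\lambda_i$. A *pattern* is a finite set of points, each carrying a letter, together with $d$ linear orders on the points. Isomorphic patterns are identified. We write $g\preceq h$, and say that $h$ *contains* $g$, if $g$ is obtained from $h$ by deleting points. For $d=1$ patterns are words and $\preceq$ is the subsequence relation. For $d=2$ and $n=1$ they are permutations under the usual containment order.

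Let $\Pi_t$ be the Poisson process on $[0,1)^d$ in which points with letter $i$ have intensity $t\lambda_i$. Its $d$ coordinates make it a random pattern. If $\lambda(g)$ is the product of the rates of the points of $g$, then the expected number of copies of $g$ in $\Pi_t$ is
$$w_t(g)=\frac{t^{|g|}\,\lambda(g)}{(|g|!)^d}.$$

Let $\mathcal H$ be a nonempty family of nonempty patterns, and let $\ell\le\infty$ be the supremum of the sizes of its minimal members. Let $A(t)$ be the probability that $\Pi_t$ contains no member of $\mathcal H$. This function is continuous, with $A(0)=1$ and $0<A(t)<1$ for $t>0$. Superposing independent processes gives
$$A(s+t)\le A(s)A(t).\tag{1}$$
So $A$ decreases strictly to zero. The *threshold* $t_c$ is defined by $A(t_c)=1/2$.

A family $\mathcal G$ *covers* $\mathcal H$ if every member of $\mathcal H$ contains a member of $\mathcal G$. The *expectation threshold* is
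$$t_E=\sup\Big\{t:\ \sum_{g\in\mathcal G}w_t(g)\le\tfrac12\ \text{ for some cover }\mathcal G\text{ of }\mathcal H\Big\}.$$
The one-point patterns form a cover, so $t_E>0$. The union bound gives $t_E\le t_c$.

## 3 The Construction

Until Section 4.1 we assume that $\ell<\infty$, and we replace $\mathcal H$ by its minimal members. This changes neither threshold.

We begin with a fact about sets. Let $\mathcal U$ be a family of subsets of a finite weighted set $X$, each of size at most $L$. Call a set *small* if its size is at most $L/16$, and *large* otherwise. A small set $c$ is a *core* of $\mathcal U$ if there is a random $U\in\mathcal U$ such that $c\subseteq U$ always and $U\setminus c$ is $p$-spread.

**Lemma 3.1.** *There is a family $\mathcal G$ of large subsets of members of $\mathcal U$, with $\sum_{g\in\mathcal G}p(g)\le2^L$, such that every member of $\mathcal U$ contains a core or a member of $\mathcal G$.*

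*Proof.* Let $\mathcal U'$ consist of the members containing no core; we may assume it is nonempty. A small member of $\mathcal U$ is itself a core, so all members of $\mathcal U'$ are large. Consider the linear program
$$\min\sum_S y_S\,p(S)\quad\text{subject to}\quad y\ge0,\qquad\sum_{S\subseteq u}y_S\ge1\ \text{ for all }u\in\mathcal U',$$
where $S$ ranges over large subsets of members of $\mathcal U'$.

Suppose its value exceeds 1. Normalizing an optimal dual solution gives a random $U\in\mathcal U'$ with $\Pr[S\subseteq U]<p(S)$ for every large $S$. Choose $c\subseteq X$ to maximize $\Pr[c\subseteq U]/p(c)$. The empty set has ratio 1, so $c$ is small. For $S$ disjoint from $c$, maximality gives $\Pr[S\subseteq U\mid c\subseteq U]\le p(S)$. Thus $c$ is a core contained in a member of $\mathcal U'$, a contradiction.

So the value is at most 1. For an optimal $y$, take $\mathcal G=\{S:y_S\ge2^{-L}\}$. Its weight is at most $2^L$. Each $u\in\mathcal U'$ has at most $2^L$ subsets, so one of them lies in $\mathcal G$. $\square$

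We apply this lemma at a sequence of scales. Let $R\ge0$ be the least integer with $16^R\ge\ell$, and put
$$L_r=16^r,\qquad x_r=\frac1{(2R+1)L_r},\qquad T_r=\frac{2(R-r)+1}{2R+1}.$$
An *$r$-interval* is an interval $[ax_r,(a+1)x_r)$ with $a$ a nonnegative integer. An *$r$-box* is a letter together with a product of $d$ such intervals, called its *sides*. Given a parameter $t>0$, an $r$-box with letter $i$ has weight
$$p=t\lambda_ix_r^d.$$
For $0\le r\le R$, an *$r$-layout* is a set of at most $L_r$ $r$-boxes in $[0,T_r)^d$ whose sides are disjoint in each coordinate. Choosing one point from each box always gives the same pattern, the *pattern of the layout*. Every $h\in\mathcal H$ is the pattern of an $R$-layout: in each coordinate, assign the point of rank $a$ to the $a$th $R$-interval.

Now let $r\ge1$, and let $c$ be an $r$-layout with at most $L_{r-1}$ boxes. In each coordinate, let $E$ be the union of the sides of $c$, and define the *stretching map*
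$$\varphi_c(z)=z+31\,\big|[0,z)\cap E\big|.$$
We also write $\varphi_c$ for the product of these $d$ maps. In each coordinate $\varphi_c$ is strictly increasing. It translates every $r$-interval not occupied by $c$ onto an $r$-interval. It maps every side of $c$ onto a run of 32 consecutive $r$-intervals, and such a run contains an $(r-1)$-interval.

For $b\in c$, let $b^+\subseteq\varphi_c(b)$ be the $(r-1)$-box with the same letter that uses the first such interval in each coordinate. Put $c^+=\{b^+:b\in c\}$. Since
$$\varphi_c(T_r)\le T_r+31L_{r-1}x_r\le T_{r-1},\tag{2}$$
the set $c^+$ is an $(r-1)$-layout. It has the same pattern as $c$.

The two procedures below are devices for the proof and are not meant to be efficient. The first works from fine scales to coarse ones and tries to build a cover.

---

**Algorithm 1** Search for a cover

Let $\mathcal U_R$ contain one $R$-layout for each $h\in\mathcal H$.

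For $r=R,R-1,\dots,0$:

- Apply Lemma 3.1 to $\mathcal U_r$ with $L=L_r$, obtaining $\mathcal G_r$.
- If $r\ge1$, let $\mathcal U_{r-1}=\{c^+:c\text{ is a core of }\mathcal U_r\}$.

If $\mathcal U_0$ has no core, return the patterns of $\mathcal G_0\cup\dots\cup\mathcal G_R$. Otherwise fail.

---

Since $L_0=1$, failure means that $\emptyset$ is a core of $\mathcal U_0$. In that case we retrace the steps. For every core $c$ of $\mathcal U_r$, fix a distribution $\mu_{r,c}$ on $\mathcal U_r$ witnessing that it is a core. For every $u\in\mathcal U_{r-1}$, fix a core of $\mathcal U_r$ from which $u$ was obtained.

Also fix an integer $R'\ge R$, and call the $R'$-boxes in $[0,1)^d$ *atoms*. We take $R'$ so large that every atom has weight at most $2^{-178}$.

---

**Algorithm 2** Random placement of a member of $\mathcal H$

Let $c_0=\emptyset$, and let $\psi_0$ be the identity.

For $r=0,1,\dots,R$:

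- Draw $u_r\sim\mu_{r,c_r}$, and let $Q_r=\{\psi_r(b):b\in u_r\setminus c_r\}$.
- Form $P_r$ by choosing, independently for each box of $Q_r$, a uniform atom inside it with the same letter.
- If $r<R$, let $c_{r+1}$ be the fixed core with $c_{r+1}^+=u_r$, and put $\psi_{r+1}=\psi_r\circ\varphi_{c_{r+1}}$.

---

## 4 Near-Optimality of the First Moment

We show that Algorithm 1 must fail when $t$ is large compared with $t_E$. Algorithm 2 then describes a family of placements, one of which the Poisson process is likely to contain.

**Lemma 4.1.** *If $t=2^{49}\big(16e(2R+1)\big)^d\,t_E$, then Algorithm 1 fails.*

*Proof.* Suppose it returns a family $\mathcal G$. Every member of $\mathcal U_r$ contains either a member of $\mathcal G_r$ or, when $r\ge1$, a core whose pattern occurs in $\mathcal U_{r-1}$. By induction on $r$, the family $\mathcal G$ covers the patterns of $\mathcal U_r$. In particular it covers $\mathcal H$.

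Let $g\in\mathcal G_r$ have size $j>L_r/16$. Then $j!\ge(L_r/(16e))^j$, so its pattern satisfies
$$w_{2t_E}(g)\le p(g)\left(\frac{2t_E\,(16e(2R+1))^d}{t}\right)^{j}=2^{-48j}p(g)\le2^{-3L_r}p(g).$$
By Lemma 3.1, the total weight of $\mathcal G$ at $2t_E$ is at most $\sum_r4^{-L_r}\le1/2$. This contradicts the definition of $t_E$. $\square$

**Lemma 4.2.** *Suppose Algorithm 1 fails. Then in Algorithm 2:*

1. *Each $Q_r$ is a set of at most $L_r$ $r$-boxes in $[0,1)^d$.*
2. *The sets $P_0,\dots,P_R$ are disjoint, and choosing one point from each of their atoms gives a member of $\mathcal H$.*
3. *Given all choices made before step $r$, the set $P_r$ is $p$-spread.*

*Proof.* For part 1, fix a coordinate. We show by induction that $\psi_r$ translates every $r$-interval $I$ not occupied by $c_r$ onto an $r$-interval. This is clear for $r=0$. For $r\ge1$, the set $\varphi_{c_r}(I)$ is an $r$-interval disjoint from the sides of $c_r^+=u_{r-1}$. The grids are nested, so it lies in an $(r-1)$-interval not occupied by $u_{r-1}$, and hence not by $c_{r-1}\subseteq u_{r-1}$. By induction, $\psi_{r-1}$ translates that interval by a multiple of $x_{r-1}$, which proves the claim. By (2), $\psi_r$ maps $[0,T_r)$ into $[0,T_0)=[0,1)$.

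For part 2, we match the boxes of $Q_0,\dots,Q_r$ bijectively with those of $u_r$, preserving letters, so that the partner of $b\in u_r$ lies inside $\psi_r(b)$. If $b\notin c_r$, its partner is $\psi_r(b)\in Q_r$. If $b\in c_r$, it inherits the partner of $b^+\in u_{r-1}$. By induction that partner lies inside
$$\psi_{r-1}(b^+)\subseteq\psi_{r-1}(\varphi_{c_r}(b))=\psi_r(b).$$
Since $\psi_R$ is strictly increasing in every coordinate, the final partners are disjoint and are ordered like the boxes of $u_R$. The pattern of $u_R$ belongs to $\mathcal H$.

For part 3, the earlier choices determine $c_r$ and $\psi_r$. A set $S$ of atoms can lie in $P_r$ only if its atoms belong to distinct $r$-boxes whose preimages under $\psi_r$ all belong to $u_r\setminus c_r$. These preimages are determined by $S$. By part 1, if the event is possible, they are $r$-boxes with the same weights as their images. Since $u_r\setminus c_r$ is $p$-spread, the event has probability at most the product of these weights. Given the event, each required atom is chosen with probability $(x_{R'}/x_r)^d$. The resulting bound is $p(S)$. $\square$

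The possible histories of Algorithm 2 form a tree. Embedding its levels one at a time would cost a logarithm for each level. The next lemma treats all levels with the same random sets.

**Lemma 4.3.** *Let $X$ be a finite weighted set with $q_x:=2^{177}p_x\le1/2$ for all $x$. Consider a finite rooted tree with all leaves at depth $R+1$. Each node $e$ other than the root has a label $P_e\subseteq X$, and the labels along any path from the root are disjoint. Each node at depth $r\le R$ has a distribution on its children under which the label has size at most $L_r$ and is $p$-spread.*

*Let $W_1,\dots,W_{4(R+1)}$ be independent random sets, each containing every $x$ independently with probability $q_x$. With probability at least $1/2$, their union contains all labels on some path from the root to a leaf.*

*Proof.* Put $a_r=\prod_{j>r}(1-4^{-L_j})^{-1}$, so that $1\le a_r\le2$. Call a tree of any height *admissible* if it satisfies the hypotheses with "$p$-spread" at depth $r$ weakened to "$(a_rp)$-spread". We show that, with probability at least $1/2$, one random set $W$ lets us lower the height of an admissible tree by one.

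*Good nodes.* We define good nodes from the leaves upward, as a function of $W$. Leaves are good. Let $v$ be an internal node at depth $r$ with distribution $\nu$, and write $L=L_r$. For $Z\subseteq X$ put
$$N(Z)=\sum_f\nu(f)\,\frac{\mathbf 1[P_f\subseteq Z]}{q(P_f)},$$
where $f$ ranges over the children of $v$. Given $W$, perform the following experiment. Draw $e\sim\nu$ and set $Z=W\cup P_e$. Then draw a child $f$ with probability proportional to its term in $N(Z)$. The experiment *succeeds* if $f$ is good and $|P_f\setminus W|\le L/16$. Call $v$ good if, given $W$, the probability of success is at least $1-4^{-L}$.

By induction, whether $v$ is good depends only on the restriction of $W$ to the labels strictly below $v$.

*Most nodes are good.* We claim that $\Pr[v\text{ is not good}]\le2^{-L}$, and assume the corresponding bound $2^{-16L}$ for the children of $v$.

For every set $z$ we have $\Pr[Z=z]=N(z)\Pr[W=z]$. Hence, with $\eta=2^{-5L}$, we have $\Pr[N(Z)\le\eta]\le\eta$. When $N(Z)>\eta$, the child $f$ is drawn with probability at most
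$$\eta^{-1}\,\nu(f)\,\frac{\mathbf 1[P_f\setminus P_e\subseteq W]}{q(P_f)}.$$
The event in this indicator has probability $q(P_f\setminus P_e)$. It is independent of whether $f$ is good, because the labels below $f$ avoid $P_f$. Moreover, whenever $f$ is drawn, $P_f\setminus W\subseteq P_e\cap P_f$. So the probability of failure, averaged over $W$, is at most
$$\eta+\eta^{-1}\sum_{e,f}\frac{\nu(e)\nu(f)}{q(P_e\cap P_f)}\Big(2^{-16L}+\mathbf 1\big[|P_e\cap P_f|>L/16\big]\Big).$$
For fixed $e$ and $S\subseteq P_e$, spreadness gives
$$\sum_{f:\,P_e\cap P_f=S}\frac{\nu(f)}{q(S)}\le2^{-176|S|}.$$
There are at most $2^L$ sets $S$, so the failure probability is at most
$$2^{-5L}+2^{6L}\big(2^{-16L}+2^{-11L}\big)\le2^{-3L}.$$
Markov's inequality now proves the claim.

*Lowering the tree.* The root has $L=1$, so it is good with probability at least $1/2$. Suppose it is. Give each good internal node the distribution of $f$ in its experiment, conditioned on success. Discard the children of probability zero, and replace each label $P_f$ by $P_f\setminus W$.

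The remaining children of the root now have empty labels. Choose one as the new root. A remaining internal node formerly at depth $r\ge1$ is now at depth $r-1$, and its children's labels have size at most $L_{r-1}$. In its experiment $P_f\setminus W\subseteq P_e$, and $e$ has law $\nu$ for every fixed $W$. Thus the new label contains a given nonempty set $S$ with probability at most
$$\frac{a_r^{|S|}\,p(S)}{1-4^{-L_r}}\le a_{r-1}^{|S|}\,p(S).$$
The new tree is therefore admissible.

Repeat this with independent sets $W_1,W_2,\dots$, leaving the tree unchanged whenever the root is not good. After $R+1$ successful rounds we have followed a path to a leaf, and the revealed sets contain all of its original labels. The expected number of rounds is at most $2(R+1)$. Markov's inequality completes the proof. $\square$

**Theorem 4.4.** *For every alphabet, all rates, and every family $\mathcal H$ whose minimal members have size at most $\ell$,*
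$$t_E\le t_c\le K_d\,t_E\log^{d+1}(2+\ell).$$

*Proof.* Take $t$ as in Lemma 4.1, so that Algorithm 1 fails. Form the tree whose nodes at depth $r+1$ are the possible histories $(u_0,P_0,\dots,u_r,P_r)$ of Algorithm 2, and give such a node the label $P_r$. By Lemma 4.2, this tree satisfies the hypotheses of Lemma 4.3 with $X$ the set of atoms.

The process $\Pi_{2^{178}t}$ occupies each atom $x$ independently with probability $1-e^{-2q_x}\ge q_x$. Superpose $4(R+1)$ independent copies of it. With probability at least $1/2$, all atoms along some complete history are occupied, and by Lemma 4.2 the process then contains a member of $\mathcal H$. Hence $t_c\le2^{180}(R+1)\,t$. Finally, $R\le1+\log_{16}\ell$. $\square$

### 4.1 Extensions

First, the parameter $\ell$ can be replaced by $\Lambda t_c$, the expected number of points at the threshold. This also covers the case $\ell=\infty$.

**Corollary 4.5.** *Every family satisfies $t_c\le K_d\,t_E\log^{d+1}\big(2+\min\{\ell,\Lambda t_c\}\big)$.*

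*Proof.* Let $m=\lceil5\Lambda t_c\rceil$. Form $\mathcal H'$ by replacing each member of $\mathcal H$ with more than $m$ points by one of its $m$-point subpatterns. Every cover of $\mathcal H'$ covers $\mathcal H$, so $t_E(\mathcal H')\le t_E$.

The process $\Pi_{t_c/2}$ contains a member of $\mathcal H'$ only if it contains a member of $\mathcal H$ or has at least $m$ points. By (1) and Markov's inequality, this has probability at most $1-2^{-1/2}+1/10<1/2$. So $t_c\le2t_c(\mathcal H')$. Apply Theorem 4.4 to $\mathcal H'$. $\square$

Second, bounding $t_E$ from above does not require examining all covers. As in the unordered theory [5], one distribution suffices.

**Corollary 4.6.** *Let $h$ be a random pattern that always contains a member of $\mathcal H$. If $\Pr[g\preceq h]\le w_t(g)$ for every pattern $g$, then $t_E\le t$, and hence $t_c\le K_d\,t\log^{d+1}(2+\ell)$.*

*Proof.* Every cover satisfies $1\le\sum_{g\in\mathcal G}\Pr[g\preceq h]\le\sum_{g\in\mathcal G}w_t(g)$. $\square$

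Such a distribution always exists at $t=2t_c$: condition $\Pi_{t_c}$ on containing a member of $\mathcal H$. Thus covers certify lower bounds on $t_c$, distributions certify upper bounds, and both methods are always accurate to a polylogarithmic factor.

## 5 Budgeted Adversary Games

In the game of [1] with loss matrix $\mathrm{diag}(c_1,\dots,c_n)$, where all $c_i>0$, the player repeatedly announces a distribution $\mathbf w$ on $[n]$. The adversary then picks a letter $i$, and the player loses $c_iw_i$. A function $\mathrm{cost}$ on words is given, and inserting a letter never decreases it. Play ends with the first round in which the adversary's word has cost greater than $k$. We assume that some word exceeds this budget and that the empty word does not. Let $V(\mathrm{cost})$ be the minimax total loss.

Put $\lambda_i=1/c_i$, and let $T$ be the length of the game when letters are drawn independently with probabilities $\lambda_i/\Lambda$. Theorem 4.1 of [1] states that $V(\mathrm{cost})=\mathbb E[T]/\Lambda$.

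Let $\mathcal H$ be the family of words with cost greater than $k$. Then $t_E$ is the supremum of those $t$ for which there is a list $\mathcal G$ of words such that every word over budget has a subsequence in $\mathcal G$, and
$$\sum_{i_1\cdots i_m\in\mathcal G}\frac{t^m}{m!\,c_{i_1}\cdots c_{i_m}}\le\frac12.$$

**Theorem 5.1.** *For every such game,*
$$\tfrac12\,t_E\le V(\mathrm{cost})\le K\,t_E\log^2\big(2+\min\{\ell,\mathbb E[T]\}\big).$$
*For every $\ell$ there is a game with $V(\mathrm{cost})\ge t_E\log\ell$.*

*Proof.* Let each letter $i$ arrive in continuous time at rate $\lambda_i$, and let $\tau$ be the time at which the budget is exceeded. Wald's identity gives $\mathbb E\tau=\mathbb E[T]/\Lambda$. Also $\Pr[\tau>t]=A(t)$, so (1) gives $t_c/2\le\mathbb E\tau\le2t_c$. Apply Corollary 4.5 with $d=1$.

For the example, take $n=\ell$ and $c_i=1/i$, and let the budget be exceeded when $1\,2\cdots\ell$ appears as a subsequence. Waiting for these letters in turn takes expected time $\sum_i1/i\ge\log\ell$. Every subsequence $g$ of this word has $\lambda(g)\ge|g|!$, so $w_1(g)\ge1$. Corollary 4.6 gives $t_E\le1$. $\square$

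The estimate holds uniformly over all budgets. It is too coarse to give regret bounds, which concern lower-order terms.

The theorem also has consequences whose statements do not involve $t_E$. A *$j$-reordering* of a word is obtained by splitting it into $j$ subsequences and interleaving them in any way. Let $\mathrm{cost}_j(\rho)$ be the largest cost of a $j$-reordering of $\rho$. This is again a monotonic cost function. It describes a referee who, with full hindsight, may pass the adversary's moves through $j$ queues before charging for them.

**Corollary 5.2.** $V(\mathrm{cost}_j)\le V(\mathrm{cost})\le Kj^2\log^2(2+\ell)\,V(\mathrm{cost}_j)$.

*Proof.* The first inequality holds because $\mathrm{cost}_j\ge\mathrm{cost}$. For the second, let $\mathcal G$ be a cover for $\mathrm{cost}$. The $j$-reorderings of its members form a cover for $\mathrm{cost}_j$. A word $g$ has at most $j^{2|g|}$ reorderings, so their total weight at $t/j^2$ is at most $w_t(g)$. The expectation threshold therefore falls by a factor of at most $j^2$. Apply Theorem 5.1 to both games. $\square$

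## 6 Random Temporal Graphs

In the random simple temporal graph [3] on $v$ vertices, each edge of the complete graph receives an independent uniform time in $[0,1]$. Edges with time at most $\theta$ are kept. Let $\Gamma$ be a graph with at most $v$ vertices, none isolated, and with a linear order on its $\ell\ge1$ edges. We ask when there is a copy of $\Gamma$ whose times increase in this order.

Regard the edges of the complete graph as letters of rate 1. For an edge-ordered graph $F$ with $e(F)$ edges, let $N_v(F)$ be the number of words that spell a copy of $F$. Let $N_\Gamma(F)$ be the number of edge subsets of $\Gamma$ that form a copy of $F$ in the inherited order. Define
$$\theta^*=\max_{\emptyset\ne F\subseteq\Gamma}\left(\frac{e(F)!\,N_\Gamma(F)}{N_v(F)}\right)^{1/e(F)}.$$
The following is a temporal counterpart of the theorem of [10] for ordinary subgraphs.

**Theorem 6.1.** *A copy of $\Gamma$ appears with probability at most $\theta/\theta^*$. If $K\theta^*\log^2(2+\ell)\le\theta\le1$, a copy appears with probability at least $1/2$.*

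*Proof.* A copy of $\Gamma$ contains $N_\Gamma(F)$ copies of $F$, and the expected number of copies of $F$ is $N_v(F)\theta^{e(F)}/e(F)!$. Markov's inequality for the maximizing $F$ gives the first claim.

Let $h$ be the word of a uniformly random copy of $\Gamma$. Vertex permutations act transitively on the words that spell a given $F$. So each such word $g$ satisfies
$$\Pr[g\preceq h]=N_\Gamma(F)/N_v(F)\le w_{\theta^*}(g).$$
Corollary 4.6 proves the second claim in the model where each edge receives a rate-one Poisson set of times in $[0,\theta]$.

Now replace these Poisson sets by single uniform times, one edge at a time. Condition on all other edges, and suppose they contain no copy. Let $U\subseteq[0,\theta]$ be the set of times at which the current edge would complete a copy. A copy uses this edge only once, so the conditional probability of success changes from $1-e^{-|U|}$ to $|U|$. It therefore never decreases. $\square$

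## 7 Random Permutations

Take $d=2$ and one letter of rate 1. Then $\Pi_t$ is a uniform permutation of Poisson length, and $w_t(g)=t^{|g|}/(|g|!)^2$. Containment thresholds have been studied for particular properties, such as containing all patterns of a given length [6]. Our theorem applies to all such properties at once.

**Theorem 7.1.** *Suppose a uniform permutation of length $m\ge2$ avoids all patterns in $\mathcal H$ with probability at least $1/2$. Then $\mathcal H$ has a cover $\mathcal G$ with*
$$\sum_{g\in\mathcal G}\frac{t^{|g|}}{(|g|!)^2}\le\frac12\qquad\text{for }t=\frac{m}{K\log^3m}.$$

*Proof.* The process $\Pi_{m/2}$ has at most $m$ points with probability at least $1/2$, so $A(m/2)\ge1/4$. By (1), $t_c\ge m/4$. Corollary 4.5 gives $t_E\ge t_c/(K\log^3(2+t_c))$. The claim follows because $x/\log^3(2+x)$ is within a constant factor of an increasing function. $\square$

The literal analogue of the Park–Pham theorem would have a single logarithm here. It is false.

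**Theorem 7.2.** *For arbitrarily large $\ell$ there is a family of permutations of length $\ell$ with $t_c\ge K^{-1}\,t_E\log^2\ell$.*

*Proof.* Fix an integer $B\ge1$ and put $m=4^B$. For $0\le b<B$, let
$$s_b=m/2^b,\qquad k_b=2^bm,$$
so that $k_b=4^bs_b$ and $k_bs_b=m^2$. A *block of type $b$* is a permutation of length $k_b$ that increases on each of $4^b$ consecutive runs of $s_b$ positions. Let $\mathcal H$ consist of the direct sums $h_0\oplus\dots\oplus h_{B-1}$ with $h_b$ of type $b$. That is, each block lies above and to the right of the previous one. These permutations have length $\ell=(2^B-1)m<8^B$.

*The threshold is at least of order $B^2m^2$.* In a copy of a member of $\mathcal H$, the widths of the $B$ blocks sum to at most 1, and so do their heights. Some block therefore has width and height at most $2/B$. It lies in one of $B^2$ fixed squares of side $3/B$.

There are $k_b!/(s_b!)^{4^b}$ blocks of type $b$. The expected number of their copies in one such square is at most
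$$\frac{(9t/B^2)^{k_b}}{k_b!\,(s_b!)^{4^b}}\le\left(\frac{9e^2t}{B^2m^2}\right)^{k_b}.$$
For $t=B^2m^2/(18e^2)$ this is at most $2^{-m}$. Summing over squares and types gives at most $B^32^{-m}<1/2$. Hence $t_c\ge B^2m^2/(18e^2)$.

*The expectation threshold is at most of order $m^2$.* Generate $h\in\mathcal H$ as follows. Within each block, fill every run with independent uniform real numbers and sort it. We verify the hypothesis of Corollary 4.6 with $t=4e\cdot10^4m^2$.

Let $g$ have length $J$. If $J\le m$, then $w_t(g)\ge1$ and there is nothing to prove, so assume $J>m$. An occurrence of $g$ takes some number $n_i$ of entries from each run $i$. There are at most $m$ runs in total, so there are at most $2^{J+m}\le4^J$ possible vectors $(n_i)$.

Fix one vector, and let $j_b\le k_b$ be its total over the runs of block $b$. In that block the unsorted entries can be chosen in $\prod_i\binom{s_b}{n_i}$ ways. Each choice gives the required pattern with probability at most $\prod_in_i!/j_b!$. The blocks are independent, so this vector contributes at most
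$$\prod_b\frac{s_b^{j_b}}{j_b!}\le\left(\frac{em^2}{J^2}\right)^{J}\prod_b\left(\frac{J^2}{k_bj_b}\right)^{j_b},\tag{3}$$
where blocks with $j_b=0$ are omitted.

Put $\alpha_b=j_b/J$, so that $\sum_b\alpha_b=1$ and $\alpha_b\le\min\{1,k_b/J\}$. The weighted arithmetic–geometric mean inequality gives
$$\prod_b\left(\frac{J^2}{k_bj_b}\right)^{\alpha_b/4}\le\sum_b\alpha_b^{3/4}\left(\frac J{k_b}\right)^{1/4}\le\sum_b\min\left\{\left(\frac{k_b}J\right)^{1/2},\left(\frac J{k_b}\right)^{1/4}\right\}<10.$$
The last step uses that the $k_b$ are distinct powers of two. So the last product in (3) is at most $10^{4J}$, and
$$\Pr[g\preceq h]\le(t/J^2)^J\le w_t(g).$$
Thus $t_E\le4e\cdot10^4m^2$. Since $B>\log_8\ell$, the theorem follows. $\square$

## 8 Open Problem

The worst ratio $t_c/t_E$ lies between the orders $\log\ell$ and $\log^2\ell$ for sequences, and between $\log^2\ell$ and $\log^3\ell$ for permutations. Our proof pays $d$ logarithms to share the coordinate axes among scales, and the examples in Sections 5 and 7 show that this cost is real for $d=1,2$. It pays one more logarithm for the rounds of Lemma 4.3, a cost familiar from coupon collecting. We know no family in which the two costs multiply. **Is $t_c\le K_d\,t_E\log^d(2+\ell)$ for every family of patterns?**
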